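\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\unif}{\stackrel{{\scriptscriptstyle ?}}{=}}
\newcommand{\Dom}{\mathit{Dom}}
\newcommand{\var}{\mathit{var}}
\newcommand{\Id}{\mathit{Id}}
\newcommand{\ha}{\hat{a}}

\begin{document}

\title{A Short Proof of the Cycle Condition\\ for Semiloop Unification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A semiloop defines a sequence of unification problems in which one term is repeatedly extended and the other is fixed. For semiloops with one variable class on each side, Cerna showed that a cycle in the decomposition of the unifier of a large enough extension implies infinite loop unifiability. Here a cycle means that two distinct calls of the decomposition operator receive the same substitution and term. We derive this theorem from a single lemma, proved by a chain of four equivalences between sets of equations. The proof needs no bound on the size of the extension or the position of the cycle. In the same setting, we also correct the companion condition for finite unifiability, obtaining one that is necessary and sufficient.
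\end{abstract}

\section{Introduction}

Resolution-based cut-elimination~\cite{BL}, when applied to inductive proofs, calls for the unification of recursively defined sequences of terms~\cite{CLL}. In~\cite{C21}, Cerna isolated the case in which only one side is recursive, called \emph{semiloop unification}. The main result of that paper, its Theorem~2, concerns an operator that computes the unifier of an extension one layer at a time. If the arguments of the operator repeat, subject to certain bounds, then every extension has a most general unifier that binds the recursion variable.

The proof in~\cite{C21} fixes a large extension and factors its unifier from the outside inwards (Lemmas~3--5 there). It shows that the occurrences of variables with small indices stabilize (Lemma~7), cuts the factorization into segments, and compares the segments of different extensions (Definition~10 and Lemma~8). Shifted segments are then assembled into a unifier for an arbitrary extension, with a case distinction modulo the length of the cycle.

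A broader class of problems is treated in~\cite{C23} by means of a dedicated inference system that keeps a store of relevant equations. The resulting algorithm is sound and terminating, and it is complete for so-called $\infty$-stable problems.

Our argument owes ideas to both papers. The decomposition step, its restriction to an interval of variables, and the search for a cycle are from~\cite{C21}. Extending equations that have already been processed, in place of the original terms, appears in~\cite[Example~10]{C23}. We transform sets of equations in the manner of Martelli and Montanari~\cite{MM}, and the use of a repeated goal to detect an infinite computation is familiar from loop checking in logic programming~\cite{BAK}.

In this paper we show that the arguments of the operator after $n$ steps can be read off a solved form of the $n$-extension itself. Each step therefore solves one more extension, and a cycle supplies infinitely many steps. The factorization, the stabilization lemma, the segments and the case distinction all become unnecessary, as do the bounds. No result of~\cite{C21} or~\cite{C23} is used. The proof is in Section~\ref{sec:inf}, which does not depend on the treatment of finite unifiability in Section~\ref{sec:fin}.

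\section{Preliminaries}

Terms are built over a first-order signature from two classes of variables, $x_0,x_1,\ldots$ and $y_0,y_1,\ldots$, and one further variable $\ha$, the \emph{recursion variable}. Substitutions act on the right, so $u(\sigma\theta)=(u\sigma)\theta$, and they may have infinite domains. We write $\Id$ for the identity, and $\sigma|_W$ for the substitution that agrees with $\sigma$ on $W$ and with $\Id$ elsewhere.

A \emph{problem} is a finite set of equations between terms. We write $E\sim E'$ if $E$ and $E'$ have the same unifiers. A substitution $\sigma$ with finite domain gives the problem
\[
[\sigma]=\{z\unif z\sigma \mid z\in\Dom(\sigma)\}.
\]
We call $\sigma$ \emph{solved} if no variable of $\Dom(\sigma)$ occurs in a right side of $[\sigma]$ and, following the convention of~\cite{C21}, $\sigma$ does not map $\ha$ to another variable. If also $[\sigma]\sim E$, then $\sigma$ is a \emph{solved form} of $E$. These are the usual idempotent most general unifiers~\cite{BS}, oriented according to the convention. We use three elementary facts.

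\begin{itemize}
\item[(a)] If $E\sim E'$, then $E\tau\sim E'\tau$ for every substitution $\tau$. Indeed, $\gamma$ unifies $E\tau$ iff $\tau\gamma$ unifies $E$.
\item[(b)] In a problem $[\sigma]\cup E$, either side $u$ of an equation of $E$ may be replaced by $u\sigma$ without changing the unifiers. Indeed, every unifier $\gamma$ of $[\sigma]$ satisfies $\sigma\gamma=\gamma$.
\item[(c)] If $\sigma$ is a solved form of $E$, then every variable of $[\sigma]$ occurs in $E$. Otherwise, changing the value of $\sigma$ at that variable would give a unifier of $E$ that does not unify~$[\sigma]$.
\end{itemize}

The \emph{shift} $S$ replaces each $x_i$ by $x_{i+1}$ and leaves the other variables alone. It acts on substitutions with finite domain by $[S(\sigma)]=S([\sigma])$. Thus $S$ preserves solvedness, and
\begin{equation}\label{eq:shift}
x_0S(\sigma)=x_0,\qquad x_{i+1}S(\sigma)=S(x_i\sigma).
\end{equation}

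\section{Semiloops and Their Extensions}

The following is the setting of both theorems of~\cite{C21}.

\begin{definition}
A \emph{semiloop} $\langle s,t|$ consists of a term $s$ over $\ha,x_0,x_1,\ldots$ and a term $t$ over $y_0,y_1,\ldots$. Let
\[
\tau=\{\ha\mapsto s\}\cup\{x_i\mapsto x_{i+1}\mid i\geq 0\}
\]
and $s_n=\ha\tau^n$. The \emph{$n$-extension} is the problem $E_n=\{s_n\unif t\}$.
\end{definition}

The substitution $\tau$ combines the shift and extend operators of~\cite{C21}. It acts as $S$ on terms without $\ha$. In particular it fixes $t$, so
\begin{equation}\label{eq:ext}
E_0=\{\ha\unif t\},\qquad E_{n+1}=E_n\tau .
\end{equation}

\begin{definition}
An extension is \emph{extendably unifiable} if it has a solved form with $\ha$ in its domain. A semiloop is \emph{loop unifiable} if all its extensions are unifiable. It is then \emph{infinitely} loop unifiable if they are all extendably unifiable, and \emph{finitely} loop unifiable otherwise.
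\end{definition}

The choice of solved form is immaterial: if one of them binds $\ha$, then every unifier maps $\ha$ to a non-variable term.

From now on we fix a semiloop $\langle s,t|$. After subtracting a constant from the indices, we may assume that the least index in $s$ is $0$. Let $\Delta$ be the greatest, with $\Delta=0$ if $s$ contains no $x_i$. This is the number $\Delta(s)$ of~\cite{C21}. We put
\[
W=\{x_0,\ldots,x_\Delta\},
\]
so that $\var(s)\subseteq W\cup\{\ha\}$.

\section{An Exact Condition for Finite Unifiability}\label{sec:fin}

Once a solved form leaves $\ha$ unbound, the unifiability of all extensions can be decided by inspecting it.

\begin{theorem}\label{thm:fin}
Let $k\geq1$, and let $\sigma$ be a solved form of $E_k$ with $\ha\notin\Dom(\sigma)$. Then $\langle s,t|$ is loop unifiable iff $\ha\notin\var(x_i\sigma)$ for all $i<\Delta$.
\end{theorem}

\begin{proof}
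By~\eqref{eq:ext}, $E_k$ is an instance of each earlier extension, so these are unifiable. For the later ones, (a) gives $E_{k+n}\sim[\sigma]\tau^n$.

Suppose the condition holds. Let $A$ consist of the equations of $[\sigma]$ that contain $\ha$, and $B$ of the others. The left sides of $[\sigma]\tau^n$ are distinct variables. They can occur in a right side only within a copy of $s_n$, and hence only in $A\tau^n$. Each left side of $A\tau^n$ is some $y_j$, or some $x_j$ with $j\geq\Delta+n$, and so does not occur in $s_n$. Substituting the bindings $B\tau^n$ into the right sides of $A\tau^n$ therefore produces a solved form of $E_{k+n}$.

Conversely, suppose $\ha\in\var(x_i\sigma)$ with $i<\Delta$, and put $n=\Delta-i$. By (c), $\ha$ occurs in $s_k$, hence in $s$, so $s$ is a subterm of $s_n$. The problem $[\sigma]\tau^n$ thus equates $x_\Delta$ with a term containing $s$. As $x_\Delta$ is a proper subterm of $s$, it has no unifier.
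\end{proof}

Theorem~1 of~\cite{C21} instead requires that every $z$ with $\ha\in\var(z\sigma)$ and $z\in\Dom(\sigma)$ have a shifted index greater than all indices in $sS(\sigma)$. That is not sufficient, since applying $S(\sigma)$ to $s$ may remove $x_\Delta$.

\begin{example}
Let $s=h(x_0,h(x_1,\ha))$ and $t=h(y_1,h(y_2,y_1))$. Then $E_1$ has the solved form
\[
\sigma=\{x_0\mapsto\ha,\ y_1\mapsto\ha,\ y_2\mapsto x_1\}.
\]
The only index in $sS(\sigma)=h(x_0,h(\ha,\ha))$ is $0$, so the requirement is met. However, $s_2=h(x_1,h(x_2,s))$, so $E_2$ implies $x_1\unif s$ and is not unifiable.
\end{example}

\section{The Cycle Condition for Infinite Unifiability}\label{sec:inf}

When a solved substitution binds $\ha$, we write it as $\theta\{\ha\mapsto u\}$, where $\theta$ consists of its other bindings. Thus $\ha$ occurs neither in $[\theta]$ nor in $u$, and $u$ is not a variable.

\subsection{Decomposition Steps}

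\begin{definition}\label{def:step}
A \emph{state} is a pair $(\sigma,v)$ of a substitution with domain contained in $W$ and a term. Whenever $\theta\{\ha\mapsto u\}$ is a solved form of $\{s\sigma\unif v\}$, there is a \emph{step}
\[
(\sigma,v)\ \to\ \bigl(S(\sigma\theta)|_W,\ S(u)\bigr).
\]
\end{definition}

This is the rule by which the decomposition operator $D'(\sigma,s,v,n+1)$ of~\cite[Definition~9]{C21} obtains the substitution and the term for its recursive call. The first call has the state $(\Id,t)$. We shall not need the value that $D'$ returns.

\begin{definition}
An extension \emph{has state} $(\sigma,v)$ if it has a solved form $\rho\{\ha\mapsto w\}$ with $\sigma=S(\rho)|_W$ and $v=S(w)$.
\end{definition}

In particular, an extension that has a state is extendably unifiable.

\begin{lemma}\label{lem:step}
If $E_n$ has state $c$ and $c\to c'$, then $E_{n+1}$ has state $c'$.
\end{lemma}

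\begin{proof}
Let $c=(\sigma,v)$ come from the solved form $\rho\{\ha\mapsto w\}$ of $E_n$, and let the step use the solved form $\theta\{\ha\mapsto u\}$ of $\{s\sigma\unif v\}$. Put $\pi=S(\rho)$. Since $\pi$ and $\sigma$ agree on $W\cup\{\ha\}$, we have $s\pi=s\sigma$.

As $\rho\{\ha\mapsto w\}$ is solved, no variable of $\Dom(\pi)$ occurs in $s\pi$ or in $v=S(w)$. By (c), none occurs in $[\theta]$ or $u$. Hence $[\pi\theta]$ consists of $[\theta]$ and the equations $z\unif z\pi\theta$ for $z\in\Dom(\pi)$, and $\pi\theta\{\ha\mapsto u\}$ is solved. It is a solved form of $E_{n+1}$, because
\begin{align*}
E_{n+1}
&\sim[\pi]\cup\{s\unif v\} &&\text{by \eqref{eq:ext} and (a)}\\
&\sim[\pi]\cup\{s\sigma\unif v\} &&\text{by (b)}\\
&\sim[\pi]\cup[\theta]\cup\{\ha\unif u\} &&\text{by the choice of $\theta,u$}\\
&\sim[\pi\theta]\cup\{\ha\unif u\} &&\text{by (b).}
\end{align*}
In the first line we applied $\tau$ to $[\rho]\cup\{\ha\unif w\}$, which sends $\ha$ to $s$ and shifts everything else.

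So $E_{n+1}$ has state $(S(\pi\theta)|_W,S(u))$. Since $\pi\theta$ and $\sigma\theta$ agree on $W$, their shifts also agree on $W$, by~\eqref{eq:shift}. This state is therefore $c'$.
\end{proof}

\subsection{The Cycle Condition}

\begin{theorem}\label{thm:main}
If $(\Id,t)=c_0\to c_1\to\cdots\to c_q$ and $c_p=c_q$ for some $p<q$, then $\langle s,t|$ is infinitely loop unifiable.
\end{theorem}

\begin{proof}
Repeating the steps from $c_p$ to $c_q$ gives an infinite sequence $c_0\to c_1\to\cdots$. The term $t$ is not a variable, for otherwise $\{t\mapsto s\}$ would unify $s$ and $t$ while fixing $\ha$, and no step could leave $c_0$. So $\{\ha\mapsto t\}$ is a solved form of $E_0$, and $E_0$ has state $c_0$. By Lemma~\ref{lem:step} and induction, every $E_n$ has state $c_n$ and is thus extendably unifiable.
\end{proof}

The proof also supplies the most general unifiers. If the step $c_n\to c_{n+1}$ uses $\theta_n\{\ha\mapsto u_n\}$, then $E_{n+1}$ has the solved form $\rho_{n+1}\{\ha\mapsto u_n\}$, where $\rho_0=\Id$ and $\rho_{n+1}=S(\rho_n)\theta_n$.

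\begin{corollary}[{\cite[Theorem~2]{C21}}]\label{cor:cerna}
Let $r>2\Delta$, and let $E_0,\ldots,E_{r+1}$ be extendably unifiable. Let $(\sigma^\Delta_k,t_k)$ be the substitution and term passed to the $k$th recursive call in the evaluation of $D'(\Id,s,t,r+1)$. If $t_{r-i}=t_{r-j}$ and $\sigma^\Delta_{r-i}=\sigma^\Delta_{r-j}$ for some $0\leq j<i\leq2\Delta$, then $\langle s,t|$ is infinitely loop unifiable.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $c_k=(\sigma^\Delta_k,t_k)$, $p=r-i$ and $q=r-j$.
\end{proof}

Theorem~\ref{thm:main} applies to any two distinct calls, so nothing depends on how the calls are numbered. The statement in~\cite{C21} is printed with $j\leq i$, but its proof works modulo $i-j$, and $j<i$ is needed. To see this, take $s=h(x_0,\ha)$ and $t=h(y_0,h(y_1,b))$ with $b$ a constant. The other hypotheses hold with $r=1$ and $i=j=0$, yet $E_3$ has a clash.

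\begin{example}
Let $w=h(x_0,x_0)$, $s=h(w,\ha)$ and $t=h(y_0,y_0)$, as in~\cite[Example~6]{C21}. The solved forms $\{y_0\mapsto w,\ \ha\mapsto w\}$ and $\{x_1\mapsto w,\ \ha\mapsto w\}$ give the steps
\[
(\Id,t)\to(\Id,h(x_1,x_1))\to(\Id,h(x_1,x_1)).
\]
Hence $\langle s,t|$ is infinitely loop unifiable.
\end{example}

The last example of~\cite{C21} is meant to show that the bound $2\Delta$ cannot be dropped. It does not conflict with Theorem~\ref{thm:main}, because the repetition it displays omits a binding that $D'$ retains.

\begin{example}
In the numbering of~\cite{C21}, that example has $W=\{x_1,\ldots,x_{32}\}$ and $s=h(w,\ha)$, where $w$ is not a variable. Two calls, five steps apart, are shown with the same state, of the form $(\Id,h(x_4,w'))$. A step from this state must bind $x_4$ to an instance of $w$. The binding is shifted once per step and remains in $W$ during these five steps. The later call therefore binds $x_9$, and its substitution is not $\Id$.
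\end{example}

\section{Conclusion and Future Work}

Extending a semiloop amounts to applying one substitution, and this substitution may be applied to a solved form in place of the original problem. For semiloops with one variable class on each side, this gives a short proof of the cycle condition, without its bounds, and an exact condition for finite unifiability. We have not addressed the conjecture of~\cite{C21} that every infinitely loop unifiable semiloop has a cycle, nor loops in which both terms are extended.

\end{document}
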